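# A CRYPTOGRAPHIC DICHOTOMY FOR LEARNING AUTOMATA FROM FINITE-VALUED MULTIPLICITY QUERIES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bergadano and Varricchio showed that nondeterministic automata are polynomially predictable with an oracle that counts accepting paths. We study how far this oracle can be weakened. Fix a map $\varphi$ from the natural numbers to a finite set, and let the learner see, and be asked to predict, only $\varphi$ of the path count. Polynomial prediction is possible if $\varphi$ carries the same information as a tuple of maps with prime-power periods. We prove that it is impossible for every other $\varphi$, assuming that factoring Blum integers is subexponentially hard and that approximating lattice problems within polynomial factors is nearly exponentially hard, both for circuits. For two-valued maps and for nonperiodic maps, superpolynomial hardness of factoring suffices.

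The proof rests on an unconditional construction. Its simplest case is a polynomial modulo 6, of degree $O(k^{3/4}\log k)$, which vanishes at the origin of $\{0,1\}^k$ and takes only the values 3 and 4 elsewhere. This also gives set systems of superpolynomial size whose sets have size 0 modulo 6 and whose pairwise intersections have size 3 or 4 modulo 6.

**Key words.** multiplicity automata, multiplicity queries, membership queries, prediction, polynomials modulo composites, matching vectors

**AMS subject classifications.** 68Q32, 68Q45, 68Q17, 05D05

## 1. Introduction.

Whether automata can be learned efficiently depends on what the learner may ask. Under cryptographic assumptions, random examples are not enough even for deterministic finite automata (DFAs) [15]. Membership queries are enough for DFAs [3], but not for nondeterministic automata (NFAs) [4]. Bergadano and Varricchio [7] overcame this obstacle with *multiplicity queries*, which return the number of accepting paths of a string. Their algorithm identifies the path-counting function of any NFA from multiplicity and equivalence queries, and so makes NFAs polynomially predictable.

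Later work extended the algorithm to arbitrary fields [6] and examined other rings and semirings [14], [10], always with an oracle that returns the whole weight of a string. It follows, for instance, that the parity of the path count can be learned from queries about that parity. Thus one bit of information about the count is sometimes self-sufficient, while another bit, its being positive, is not. Less is known when two primes are involved. Some restricted polynomials modulo composite numbers are learnable from Boolean answers [9], and mixing the moduli 2 and 3 has been proposed as a source of conjectured hardness [8].

This paper classifies all oracles with finitely many possible answers. Such an oracle applies a fixed map $\varphi$ to the path count. We call $\varphi$ *split* if it is equivalent to a tuple of maps with prime-power periods. For split maps the method of [7] applies. Under the factoring and lattice assumptions stated in §2, no polynomial algorithm exists for any other map, whatever hypotheses it uses (Theorem 6.3). For example, the count modulo 6 can be learned, but this is no longer so if the residues 0 and 1 are reported by the same symbol.

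For languages the factoring assumption alone is enough (Theorem 6.2). Let an NFA accept a string when its path count lies in a fixed set $R$. The resulting languages are then polynomially predictable with membership queries exactly when $R$ has a prime-power period. In particular, the symmetric difference of the languages of a $GF(2)$-automaton and a $GF(3)$-automaton is unpredictable, although each of the two languages is learnable.

Following Angluin and Kharitonov [4], we use signatures to make queries useless. The target checks a signature by means of $k$ fingerprints, in the spirit of Lipton [17], and must then compute the disjunction of $k$ bits by a polynomial of degree much less than $k$. Barrington, Beigel, and Rudich [5] found such a polynomial modulo 6, of degree $O(\sqrt k)$. It is 0 at the origin and takes the three values 1, 3, 4 elsewhere. This is too many values for our purpose. An oracle that says whether exactly one of 2 and 3 divides the count, for example, confuses the value 1 with 0.

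Our main construction removes the third value while keeping the degree polynomially smaller than $k$ (Theorem 4.2). Two values are the minimum, since a single nonzero value forces degree $k$. The construction also has a combinatorial consequence. Grolmusz [13] used [5] to obtain superpolynomial set systems with three intersection sizes modulo 6, and we obtain them with two. These are *3-restricted matching vector families*, for which upper bounds are proved in [1] and [20]. We know of no earlier family of this kind that has superpolynomial size for a fixed modulus.

## 2. Automata and observations.

Strings are over the alphabet $\{0,1\}$, and $\mathbb N$ includes 0. We write $[C]$ for the number that is 1 if the condition $C$ holds and 0 otherwise. The *behavior* $S_M$ of an NFA $M$ assigns to each string $w$ its number $(S_M,w)$ of accepting paths. If $M$ has $n$ states, then $(S_M,w)=\lambda\mu(w)\gamma$, where $\lambda,\gamma$ are integer vectors and $\mu$ is a morphism into the integer $n\times n$ matrices.

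DEFINITION 2.1. *An* observation *is a map $\varphi$ from $\mathbb N$ to a finite set $Y$. It has* period *$r\ge1$ if $\varphi(a+r)=\varphi(a)$ for all $a\in\mathbb N$. It is* split *if there are finitely many observations $\varphi_j$, each with a prime-power period, such that*
$$\varphi(a)=\varphi(b)\iff(\forall j)\ \varphi_j(a)=\varphi_j(b).$$

The *label* of $w$ is $\varphi((S_M,w))$, and a *query* returns the label of a chosen string. A *predictor* receives a bound $n$ on the number of states, a length bound $m$, and $\varepsilon>0$. It may ask queries and draw labeled examples from an unknown distribution on strings of length at most $m$. It then receives a fresh string from this distribution and guesses its label without further queries. The guess must be wrong with probability at most $\varepsilon$.

DEFINITION 2.2. *The observation $\varphi$ is* predictable *if it has a predictor that runs in time polynomial in $n$, $m$, and $1/\varepsilon$.*

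Polynomial exact identification with equivalence queries implies predictability, for any hypotheses that can be evaluated in polynomial time [3]. Our lower bounds therefore apply to exact identification as well. They use only $\varepsilon=1/10$.

We shall need two assumptions. Circuits may be probabilistic. Signature schemes sign $s$-bit messages in time polynomial in $s$, are stateless, and have deterministic verification that accepts every honest signature.

*Assumption* A. There is a signature scheme such that the following hold for every polynomial $\tau$.

1. For all large $s$, no circuit of size $\tau(s)$, given signatures of messages of its choice, signs a new message with probability $1/20$ or more.
2. No family of circuits of size $\tau(s)$ predicts, for all large $s$, every $s$-state DFA under every distribution on $\{0,1\}^s$, with error at most $1/4$, from random examples alone.

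*Assumption* B. Conditions 1 and 2 hold with $\tau(s)=2^{s^\beta}$ for some $0<\beta\le1$, and so does the following condition.

3. For all $c,\delta>0$ there is $c'$ such that, for all large $k$, some prime $\pi\le k^{c'}$ has this property. For $m\le k^c$, no circuit of size $2^{k^{1-\delta}}$, given a uniform matrix $U\in\mathbb Z_\pi^{k\times m}$, finds a nonzero $e\in\{-1,0,1\}^m$ with $Ue=0$ with probability $1/20$ or more.

Assumption A holds if factoring Blum integers is hard for polynomial-size circuits; see [19], [11] for condition 1 and [15] for condition 2. These reductions are polynomial, so hardness for size $2^{s^{\Omega(1)}}$ gives the stronger versions in Assumption B. Condition 3 concerns the short integer solution problem. It holds if approximating shortest independent vectors in $k$-dimensional lattices, within any fixed polynomial factor, requires circuits of size $2^{k^{1-o(1)}}$ [2], [18].

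## 3. Split observations.

The positive half of the classification follows from known tools. We first recall a standard fact.

LEMMA 3.1. *Let $P$ be a power of a prime $p$. Every map $\mathbb N\to GF(p)$ with period $P$ is a linear combination of the maps $a\mapsto\binom ai$, $0\le i<P$.*

*Proof.* By Lucas's theorem these maps have period $P$ modulo $p$. Their values on $0,\dots,P-1$ form a triangular matrix with unit diagonal. □

THEOREM 3.2. *If $\varphi$ is split, the labeling defined by an NFA can be exactly identified in polynomial time from queries and equivalence queries. In particular, $\varphi$ is predictable.*

*Proof.* Let $\varphi_j$ have period $P$, a power of $p$, and let $y$ be one of its values. By Lemma 3.1, $[\varphi_j(a)=y]\equiv\psi(a)\pmod p$ for an integer-valued polynomial $\psi$ of degree less than $P$. Consider the matrix with entries $\psi((S_M,uv))$, indexed by strings $u,v$. Each column is a polynomial of degree less than $P$ in the $n$ coordinates of $\lambda\mu(u)$. The rank is therefore at most $(n+1)^{P-1}$ over $\mathbb Q$, and hence also modulo $p$.

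Over any field, a function on strings can be exactly identified in time polynomial in the rank of this matrix and the length of the counterexamples [7], [6]. Run one copy of that algorithm for each pair $(j,y)$. A label answers the queries of all the copies, and correct values from all the copies determine the label. So a counterexample to their combined hypothesis is a counterexample for some copy, to which we pass it. □

## 4. Polynomials modulo several primes.

For a Boolean function $f$ on $\{0,1\}^k$, let $\deg_pf$ be the degree of its unique multilinear polynomial over $GF(p)$. Let $\Delta(z)=[z=0]$, and let $|z|$ be the number of ones in $z$.

In this section $p$ is a prime, $\Pi$ is a nonempty finite set of other primes, and $\deg_\Pi f=\max_{q\in\Pi}\deg_qf$. Constants may depend on $p$ and $\Pi$. A construction on $k^2$ variables gives one on any smaller number by setting variables to 0.

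Although $\Delta$ has degree $k$ over every field, it is a product of two functions of small degree. The base case below is from [5]. Composition was used by Li and Sun [16] to lower the degree modulo two primes at once.

LEMMA 4.1. *For some $0<\delta\le1/2$ and every $k$, there are Boolean functions $E,F$ on $\{0,1\}^k$ with*
$$\Delta=EF,\qquad \deg_pE=O(k^{1-\delta}),\qquad\deg_\Pi F=O(k^{1-\delta}).$$
*If $|\Pi|=1$, we may take $\delta=1/2$.*

*Proof* (by induction on $|\Pi|$).

*Base.* Let $\Pi=\{q\}$, and let $P,Q$ be the least powers of $p,q$ exceeding $\sqrt k$. Put $E(z)=[P\text{ divides }|z|]$ and $F(z)=[Q\text{ divides }|z|]$. Then $EF=\Delta$, since $PQ>k$. The degree bounds follow from Lemma 3.1, because $\binom{|z|}i$ is the $i$th elementary symmetric polynomial.

*Inductive step.* Let $E,F$ be the functions for $\Pi$, and $E',F'$ those for a new prime $q$, all on $k$ variables. Arrange $k^2$ variables in rows $z^1,\dots,z^k$ and put
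$$x_i=1-F(z^i),\qquad y_i=1-E(z^i).\tag{1}$$
Then $\Delta(z)=\Delta(y)\Delta(x)=\big(\Delta(y)E'(x)\big)\cdot F'(x)$.

Modulo $p$, each $y_i$ has degree $O(k^{1-\delta})$ and each $x_i$ has degree at most $k$. So the first factor has degree $O(k^{2-\delta}+k^{3/2})$. The second factor has degree $O(k\cdot k^{1-\delta})$ modulo the primes in $\Pi$, and degree $O(\sqrt k\cdot k)$ modulo $q$. The claim follows with $\delta/2$ in place of $\delta$. □

We now replace the product by a difference. That is, we construct two Boolean functions, of small degree in different characteristics, that agree at all points but one.

THEOREM 4.2. *For some $\delta>0$ and every $k\geq2$, there are Boolean functions $G,H$ on $\{0,1\}^k$ with*
$$\Delta=G-H,\qquad \deg_pG=O(k^{1-\delta}),\qquad\deg_\Pi H=O(k^{1-\delta}).$$
*If $|\Pi|=1$, both degrees can be made $O(k^{3/4}\log k)$.*

*Proof.* We construct $G,H$ on $k^2$ variables. Take $E,F$ on $k$ variables from Lemma 4.1, with both degrees at most $d=O(k^{1-\delta_0})$. Over $GF(p)$, write
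$$E(y)=\sum_{|I|\le d}a_I\,y^I,\qquad y^I=\prod_{i\in I}y_i.\tag{2}$$
We shall use a second vector $x$ to select terms of this sum, so that $x=0$ selects all of them and every other $x$ selects few.

Let $t=\lceil k^{\delta_0/2}\rceil$ and $\ell=\lceil\max(k/t,\ d\log_2(k+1))\rceil$. There are at most $(k+1)^d\le p^\ell$ sets $I$ in (2), so we may assign them distinct points $\alpha_I\in GF(p^\ell)$. Since $t\ell\ge k$, there is an injective $GF(p)$-linear map $x\mapsto f_x$ from $GF(p)^k$ to the univariate polynomials of degree less than $t$ over $GF(p^\ell)$. For $x,y\in\{0,1\}^k$, define
$$\Gamma(x,y)=\sum_{|I|\le d}a_I\,[f_x(\alpha_I)=0]\,y^I\ \in GF(p),\tag{3}$$
$$g(x,y)=F(y)\,[\Gamma(x,y)\ne0],\qquad h(x,y)=[x\ne0]\,g(x,y).$$
These functions have three properties.

* Since $f_0=0$, we have $\Gamma(0,y)=E(y)$ and $g(0,y)=F(y)E(y)=\Delta(y)$. Hence
$$g(x,y)-h(x,y)=\Delta(x)\Delta(y).\tag{4}$$
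* The condition $f_x(\alpha_I)=0$ consists of $\ell$ linear equations over $GF(p)$, so its indicator has degree at most $(p-1)\ell$ in $x$. Also $[\Gamma\ne0]=\Gamma^{p-1}$. Thus $\deg_pg(\cdot,y)\le(p-1)^2\ell$ for each fixed $y$.
* If $x\ne0$, then $f_x$ has at most $t-1$ roots, and $\Gamma(x,\cdot)$ depends on at most $(t-1)d$ variables. If $x=0$, then $h(x,\cdot)=0$. Thus $\deg_\Pi h(x,\cdot)\le td$ for each fixed $x$.

Expanding $g=\sum_{y'}[y=y']\,g(x,y')$ shows that every monomial of $g$ modulo $p$ contains at most $(p-1)^2\ell$ of the variables $x_i$. Likewise, every monomial of $h$ modulo a prime in $\Pi$ contains at most $td$ of the variables $y_i$.

Obtain $G(z)$ and $H(z)$ from $g$ and $h$ by the substitution (1). By (4), $G-H=\Delta$. Modulo $p$, each $x_i$ has degree at most $k$ and each $y_i$ has degree at most $d$. Modulo the primes in $\Pi$, these bounds are reversed. Therefore
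$$\deg_pG\le(p-1)^2\ell\cdot k+k\cdot d,\qquad\deg_\Pi H\le k\cdot d+td\cdot k.$$
Both bounds are $O(k^{2-\delta_0/2})$, which proves the first claim with $\delta=\delta_0/4$.

Now let $\Pi=\{q\}$, so that $d=O(\sqrt k)$. Choose $t=\lceil\sqrt k\rceil$ instead, which gives $\ell=O(\sqrt k\log k)$. Let $K$ be a fixed finite extension of $GF(p)$ containing an element $\omega$ of multiplicative order $q$. As in Smolensky [21], substitute $y_i=(\omega^{y_i}-1)/(\omega-1)$ in (2). This writes $E$ as a $K$-linear combination of the functions $\omega^{\sum_{i\in I}y_i}$ with $|I|\le d$. Use this expansion in (3).

Equation (4) is unchanged. We now have $[\Gamma\ne0]=\Gamma^{|K|-1}$, and passing to an extension field does not change the multilinear polynomial of a Boolean function. So $\deg_pg(\cdot,y)=O(\ell)$. For $x\ne0$, the function $\Gamma(x,\cdot)$ is determined by fewer than $t$ linear forms modulo $q$. So $\deg_qh(x,\cdot)\le d+(q-1)t$. After the substitution (1), both degrees are $O(k^{3/2}\log k)$ on $k^2$ variables. □

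## 5. Switches.

The lower bound uses the following object.

DEFINITION 5.1. *A* switch *for $\varphi$ is a pair $\Phi_0,\Phi_1$ of multilinear polynomials in $k$ variables, with coefficients in $\mathbb N$, such that for all $z\in\{0,1\}^k$,*
$$\varphi(\Phi_0(z))=\varphi(\Phi_1(z))\iff z\ne0.$$
*It is* silent *if this common value is the same for all $z\neq0$. Its* degree *is the larger of the two degrees, and its* weight *is the sum of all the coefficients.*

We show that every observation that is not split has switches of degree $o(k)$.

LEMMA 5.2. *For every $k$ and finite $Y$ there is $\rho$ such that every $\varphi:\mathbb N\to Y$ that does not have period $\rho$ has a silent switch of degree 1 in $k$ variables.*

*Proof.* By Folkman's theorem [12], there is $N$ such that every coloring of $\{1,\dots,N\}$ by $Y$ admits $b_1,\dots,b_k$ whose nonempty subset sums all lie in $\{1,\dots,N\}$ and have the same color. Put $L=|Y|^N$ and $\rho=L!$.

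We claim that there are $a_0,a_1$ with $\varphi(a_0)\ne\varphi(a_1)$ and $\varphi(a_0+j)=\varphi(a_1+j)$ for $1\le j\le N$. Otherwise the windows $V_a=(\varphi(a),\dots,\varphi(a+N-1))$ satisfy $V_a=\theta(V_{a+1})$ for a single map $\theta:Y^N\to Y^N$. Each $V_a=\theta^L(V_{a+L})$ then lies on a cycle of $\theta$, and every cycle length divides $\rho$. Hence $V_a=\theta^\rho(V_{a+\rho})=V_{a+\rho}$, and $\varphi$ has period $\rho$.

Choose $b_1,\dots,b_k$ for the coloring $j\mapsto\varphi(a_0+j)$, and put $\Phi_i=a_i+\sum_jb_jz_j$. □

LEMMA 5.3. *Let $\varphi$ have period $r$.*

(i) *If $\varphi$ is not split, then for some $\delta>0$ and every $k\ge2$ it has a switch in $k$ variables, of degree $O(k^{1-\delta})$, with coefficients less than $r$.*

(ii) *If $\varphi$ takes two values and has no prime-power period, it has silent switches with the same bounds.*

*Proof.* Identify $\mathbb Z_r$ with $\prod_j\mathbb Z_{P_j}$, where the $P_j$ are powers of distinct primes. Let $a*_jb$ be the element with the $j$th coordinate of $a$ and the other coordinates of $b$. We first find $j$ and residues $a_0,a_1,b_0,b_1$ with
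$$\varphi(a_0)=\varphi(a_1),\qquad\varphi(b_0)=\varphi(b_1),\qquad\varphi(a_0*_jb_0)\ne\varphi(a_1*_jb_1).\tag{5}$$

For (i), regard the relation $\varphi(a)=\varphi(b)$ as a subset of $\prod_j\mathbb Z_{P_j}^2$. If (5) has no solution, this subset is closed under replacing one coordinate of a member by that of another member. It is then the product of its projections. Each projection is reflexive and symmetric. It is also transitive, as we see by setting the other coordinates to 0. The quotient maps of these equivalence relations show that $\varphi$ is split, a contradiction.

For (ii), we claim that $\varphi(a)=\varphi(b)\ne\varphi(a*_jb)$ for some $a,b,j$. Otherwise each of the two fibers of $\varphi$ is the product of its projections. Since $\varphi$ has no prime-power period, the first fiber has proper projections on two coordinates $i\ne j$. Take $c$ in this fiber. Obtain $a$ and $b$ in the second fiber by changing only the $i$th and only the $j$th coordinate of $c$, respectively. Then $a*_jb=c$, a contradiction. Thus (5) holds with $a_0=a_1=b_0=a$ and $b_1=b$, and these four residues have the same image under $\varphi$.

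Let $P_j$ be a power of $p$, and let $\Pi$ be the set of other prime divisors of $r$. It is nonempty by (5). Take $G,H$ from Theorem 4.2. If an integer is congruent to 0 or 1 modulo a prime, its $r$th power is congruent to the same number modulo any power of that prime dividing $r$. So $G$ modulo $P_j$, and $H$ modulo each of the other prime powers, are given by polynomials of degree $O(k^{1-\delta})$. Applying the Chinese remainder theorem to the coefficients, we obtain multilinear polynomials with coefficients in $\{0,\dots,r-1\}$ such that
$$\Phi_i\equiv b_i+(a_i-b_i)G\pmod{P_j},\qquad\Phi_i\equiv b_i+(a_i-b_i)H\pmod{r/P_j}.$$

If $z\ne0$, then $G(z)=H(z)$, and $(\Phi_0(z),\Phi_1(z))$ is either $(a_0,a_1)$ or $(b_0,b_1)$ modulo $r$. At $z=0$ we have $G=1$ and $H=0$, so $\Phi_i(0)\equiv a_i*_jb_i$. By (5) this is a switch, and in case (ii) it is silent. □

## 6. The lower bound.

Suppose that $\varphi$ has a predictor whose running time for $\varepsilon=1/10$ is at most $(nm)^c$, where $c$ is a positive integer. Let $f:\{0,1\}^s\to\{0,1\}$ be computed by an unknown DFA with $s$ states. We shall predict $f$ without queries. The construction uses a prime $\pi$ and a switch in $k$ variables, of degree $d$ and weight $W$. These are chosen in §6.4.

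### 6.1. Encoding the examples.

Generate keys for the signature scheme. Express verification under the public key as a circuit with gates of fan-in two, listed in topological order with the output gate last. By padding, the signature length and the number of gates depend only on $s$.

Encode a message $x$ with signature $\sigma$ as the string $x\sigma$ followed by three bits for each gate: its two inputs and its output. The encoding has a fixed length $m$, polynomial in $s$. For any $w\in\{0,1\}^m$, let $x(w)$ be its first $s$ bits, and form a vector $e(w)$ with the following entries:

* for each gate input, its difference from the earlier bit of $w$ to which it is wired;
* for each gate, 1 if its three bits violate its truth table and 0 otherwise;
* one minus the last bit of $w$.

Pad with zeros so that $e(w)\in\{-1,0,1\}^m$. Call $w$ *valid* if $e(w)=0$. Honest encodings are valid, and every valid string contains a correct signature of $x(w)$.

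### 6.2. The target automaton.

Choose $U\in\mathbb Z_\pi^{k\times m}$ uniformly, and put $z_j(w)=[(Ue(w))_j\ne0]$. There is an NFA $M$ with
$$(S_M,w)=\Phi_{f(x(w))}(z(w))\quad\text{for }|w|=m,\tag{6}$$
and with no accepting paths on strings of other lengths.

To see this, note that $(Ue(w))_j$ is a sum of terms, each depending on a position and at most three consecutive letters. Hence, for $i\in\{0,1\}$ and a set $I$ of indices, the condition
$$|w|=m,\qquad f(x(w))=i,\qquad z_j(w)=1\text{ for all }j\in I$$
is recognized by a partial DFA that stores the position, the last two letters, a state of the DFA for $f$, and $|I|$ residues modulo $\pi$. Take as many copies of this DFA as the coefficient of $z^I$ in $\Phi_i$. The disjoint union over all $i$ and $I$ satisfies (6), and it has at most
$$n=4(m+1)\,s\,W\pi^d\tag{7}$$
states.

### 6.3. The simulation.

Run the predictor with parameters $n,m,1/10$ for at most $T=(nm)^c$ steps. When it asks for an example, draw $(x,f(x))$, sign $x$, and return the encoding with the label $\varphi(\Phi_{f(x)}(0))$. Treat a query $w$ as follows.

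* If $|w|\ne m$, answer $\varphi(0)$.
* If $z(w)\ne0$, answer $\varphi(\Phi_0(z(w)))$.
* If $w$ is valid and $x(w)$ occurred in an earlier example, repeat the label of that example.
* If $w$ is valid and $x(w)$ is new, stop. We call this a *forgery*.
* If $w$ is not valid but $z(w)=0$, stop. We call this a *collision*.

Finally, sign and encode the test message. Guess 1 if the predictor answers $\varphi(\Phi_1(0))$, and 0 otherwise. Let $\eta_1$ and $\eta_2$ be the probabilities of a forgery and of a collision.

LEMMA 6.1. *The simulation fails to predict $f$ with probability at most $1/10+\eta_1+\eta_2$. If the switch is silent, then $\eta_2\le T\pi^{-k}$.*

*Proof.* Fix the keys and $U$. The encoded examples are independent samples from one distribution. By (6) and Definition 5.1, all labels and answers given are correct for $M$. The simulation therefore agrees with a true run until it stops. Since $\varphi(\Phi_0(0))\ne\varphi(\Phi_1(0))$, a correct label of the test string determines the value of $f$. This proves the first claim.

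If the switch is silent, consider the modified run in which every invalid query of length $m$ receives the common value of the switch. This run is independent of $U$, and it agrees with the simulation up to the first collision. For each of its at most $T$ invalid queries, $e(w)$ is nonzero modulo $\pi$, so $Ue(w)=0$ with probability $\pi^{-k}$. □

### 6.4. Complexity analysis.

In both applications below, the switch is built into a circuit of size polynomial in $T$ that performs the simulation. The required values of $\varphi$ come from a finite table, because either $k$ is fixed or $\varphi$ is periodic.

The distribution of the messages need not be efficiently samplable. To bound $\eta_1$ or $\eta_2$, we build into the circuit a sequence of labeled messages that maximizes the probability in question. The secret key is used only to sign these messages. Hence $\eta_1\le1/20$ for large $s$ whenever the size of the circuit is within the bound of condition 1.

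THEOREM 6.2. *Under Assumption A, an observation is not predictable if it is not periodic, or if it takes two values and has no prime-power period. Consequently, under Assumption A and for any fixed $R\subseteq\mathbb N$, the languages $\{w:(S_M,w)\in R\}$ are polynomially predictable with membership queries if and only if $R$ has a prime-power period.*

*Proof.* By Lemma 5.2 or Lemma 5.3(ii), we can fix a silent switch with $cd<k$. Its parameters do not depend on $s$. Put $Z=(4(m+1)msW)^c$, and choose a prime $\pi$ between $20Z$ and $40Z$. By (7), $T=Z\pi^{cd}$, which is polynomial in $s$. Thus $\eta_1\le1/20$ for large $s$, and Lemma 6.1 gives $\eta_2\le Z/\pi\le1/20$.

The simulation predicts $f$ with error at most $1/5$, contradicting condition 2. The last statement follows by applying this and Theorem 3.2 to $\varphi(a)=[a\in R]$. □

When the switch is not silent, the answers may reveal $U$. Condition 3 makes collisions hard to find even then, and we obtain the full classification.

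THEOREM 6.3. *Under Assumption B, an observation is predictable if and only if it is split.*

*Proof.* Assumption B implies Assumption A. By Theorems 3.2 and 6.2, it remains to treat an observation that has a period $r$ and is not split.

Let $k=\lfloor s^\beta\rfloor$, so that $s$ and $m$ are polynomial in $k$. Take the switch of Lemma 5.3(i), with $d=O(k^{1-\delta})$ and $W\le2r(k+1)^d$. Let $\pi$ be the prime given by condition 3 for $\delta/2$ and a polynomial bound on $m$. By (7),
$$T=2^{O(k^{1-\delta}\log k)}.$$
For large $s$, the circuit performing the simulation therefore has size at most $2^{k^{1-\delta/2}}\le2^{s^\beta}$. Hence $\eta_1\le1/20$.

Now regard $U$ as the input of this circuit. At a collision it has found a nonzero $e(w)\in\{-1,0,1\}^m$ with $Ue(w)=0$. Condition 3 gives $\eta_2\le1/20$. By Lemma 6.1 the error is at most $1/5$, again contradicting condition 2. □

## 7. Set systems and extensions.

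The algorithm of [7] learns automata with arbitrary rational weights. For this larger class there are no nontrivial easy cases.

COROLLARY 7.1. *Under Assumption A, for no nonconstant map $\varphi$ from $\mathbb Q$ to a finite set are the labels $\varphi((S,w))$ of $\mathbb Q$-automata polynomially predictable with queries for these labels.*

*Proof.* Suppose that a predictor has a running time of degree $c$. Take $k=c+1$, and take $\rho$ from Lemma 5.2. Choose $u,v$ with $\varphi(u)\ne\varphi(v)$. The observation $\varphi'(j)=\varphi(u+j(v-u)/\rho)$ does not have period $\rho$, so it has a silent switch of degree 1 in $k$ variables.

The series $u+S_M(v-u)/\rho$ has a representation of dimension $n+1$ with weights from a fixed finite set. So the predictor also serves for $\varphi'$, with its running time multiplied by at most a constant. The proof of Theorem 6.2 applies, with $Z$ multiplied by the same constant. □

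The consequence for set systems needs no assumption. We pass from polynomials to sets by the method of Grolmusz [13].

COROLLARY 7.2. *There are families of $\exp\big(\Omega((\log n)^{4/3}/(\log\log n)^{5/3})\big)$ subsets of an $n$-element set in which every set has size 0 modulo 6, and any two distinct sets have an intersection of size 3 or 4 modulo 6.*

*Proof.* Apply Theorem 4.2 with $p=2$ and $\Pi=\{3\}$. Let $\Phi\equiv1-G\pmod2$ and $\Phi\equiv H\pmod3$. Then $\Phi$ has degree $d=O(k^{3/4}\log k)$. Modulo 6, it is 0 at the origin and is 3 or 4 at every other point of the cube. Write
$$\Phi(1-u_1,\dots,1-u_k)\equiv\sum_{|I|\le d}c_Iu^I\pmod 6,\qquad0\le c_I<6.$$

For $a\in\{1,\dots,k\}^k$, let $X_a$ consist of the triples $(I,j,a|_I)$ with $1\le j\le c_I$. Then $|X_a\cap X_b|\equiv\Phi(z)$, where $z_i=[a_i\ne b_i]$. This gives $k^k$ distinct sets with the required sizes and intersections. They use at most $5(k+1)^dk^d=2^{O(k^{3/4}\log^2k)}$ points. Take $k$ to be a sufficiently small constant multiple of $(\log n)^{4/3}/(\log\log n)^{8/3}$. □

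Two questions remain. We do not know whether Assumption A alone suffices for Theorem 6.3. Nor do we know whether the exponent $3/4$ in Theorem 4.2 can be lowered to $1/2$, the exponent achieved in [5] when three nonzero values are allowed.
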